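# Solving Elliptic Equations in Linear Work and Logarithmic Depth using Gradient Staleness

Claude

*Autonomous unpublished manuscript*

## Abstract

Full multigrid solves a discretized elliptic equation with $N$ unknowns in $O(N)$ operations, but it takes order $\log^2N$ parallel steps, whereas the lower bound is of order $\log N$. This paper closes the gap with an idea from distributed deep learning. The grids are treated as the modules of a fully decoupled backpropagation scheme, so that all of them update at once with stale gradients. An iteration then has constant depth, and its convergence rate is proven to be independent of the number of grids. The resulting solver reaches discretization accuracy with $O(N)$ work and $O(\log N)$ depth, set-up included, and both orders are optimal. It applies to piecewise Hölder coefficients whose interfaces need not follow the mesh. For uniformly elliptic coefficients that are only measurable, a second decoupled method reaches any accuracy $\varepsilon$ with depth $O(\log(N/\varepsilon))$ and nearly linear work.

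## 1. Introduction

Elliptic boundary value problems arise in diffusion, electrostatics and incompressible flow, and solving them often dominates the cost of a simulation. On a parallel machine this cost has two parts. The *work* is the number of operations, and the *depth* is the length of the longest chain of dependent operations. With $N$ unknowns, the work is at least of order $N$ and the depth at least of order $\log N$ (Worley, 1991).

Full multigrid (Brandt, 1977) meets the first bound. Its depth is of order $\log^2N$, because it visits $\log N$ grids and runs on each a cycle through all coarser ones. The fast Fourier transform meets the second bound, with $N\log N$ work, for constant coefficients on a box. This gap appears in the standard complexity tables (Demmel, 1997; Trottenberg et al., 2001). It raises the question of whether one solver can meet both bounds for variable coefficients on general domains.

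Earlier approaches fall into four groups.

*Additive methods* (Bramble et al., 1990) compute the corrections of all grids at once. Griebel (1994) interpreted them as iterations on a redundant multilevel system. The residual still crosses the whole hierarchy in every iteration, so the order of the depth does not improve.

*Concurrent methods* keep all grids busy. They go back to Gannon and Van Rosendale (1986), the closest predecessor of our first algorithm, and were assessed by Matheson and Tarjan (1994). Asynchronous versions were developed by Wolfson-Pou and Chow (2019) and Murray and Weinzierl (2019). We know of no proof that a method of this group has a mesh-independent rate per step of constant depth.

*Compact methods* store one correction per grid. Pan and Reif (1990) state a bound of $O(\log N)$ time on $N/\log N$ processors. As we understand it, that bound is conditional on reducing the error on each grid by a fixed factor with $O(1)$ sparse products. Relaxation does not give such a reduction, and a V-cycle does not have constant depth. Bauer et al. (2025) give a compact method with linear storage and sequential sweeps.

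*Operator-adapted methods* (Målqvist and Peterseim, 2014; Owhadi, 2017; Schäfer et al., 2021) handle rough coefficients. Their multilevel versions have nearly linear work but eliminate the levels in sequence.

Our starting point is the training method of Pham and Ahn (2025), which builds on the fully decoupled backpropagation of Zhuang et al. (2022). There, a line of modules exchanges forward and backward messages without waiting, while the agents of each module average with their neighbors. The analysis treats the stale gradient as a true gradient plus an error controlled by recent updates.

A multigrid hierarchy has the same layout, with grids as modules and relaxation as neighbor averaging. In the training problem, the bounds deteriorate with the number of modules. Here we arrange that information between grids $j$ and $k$ is at most $|j-k|$ iterations old. Their coupling decays geometrically in $|j-k|$, and the dependence on the number of modules disappears. This yields three results:

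- A multilevel iteration reaches relative accuracy $\varepsilon$ with work $O(N\log(1/\varepsilon))$ and depth $O(\log N+\log(1/\varepsilon))$. For the standard cycles, the depth is the product of these two logarithms.
- With a suitable schedule, the same iteration reaches discretization accuracy, in the energy norm and in $L^2$, with work $O(N)$ and depth $O(\log N)$.
- With no smoothness of the coefficient, a decoupled elimination attains depth $O(\log(N/\varepsilon))$ with work $O(N\log^{2d+1}(N/\varepsilon))$ in dimension $d$.

Section 2 fixes the problem and the cost model, and Section 3 describes the solvers. Section 4 states their guarantees, Section 5 compares them with known bounds, and Section 6 concludes. The proofs are in the appendices.

### Notations

We write $|\cdot|$ for the Euclidean norm of a vector, the spectral norm of a matrix and the volume of a set. The $L^2$ norm on a set $\omega$ is $\|\cdot\|_\omega$, and the subscript is dropped for the whole domain. Generic constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on the dimension, the initial mesh, the ellipticity bounds and, where it is imposed, Assumption 4.1. They never depend on the number of grids, the load or $\varepsilon$.

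We often use the *Schur test*: if the block norms of a matrix sum to at most $L$ in every row and every column, then the matrix has norm at most $L$.

## 2. Background

This section recalls the finite element problem, identifies the lockings of multilevel iterations, and defines the cost model.

### 2.1. Finite element problem

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Let $\boldsymbol\Lambda$ be a measurable symmetric matrix field with eigenvalues in $[\lambda_-,\lambda_+]\subset(0,\infty)$. Put

$$a(v,z)=\int_\Omega\boldsymbol\Lambda\nabla v\cdot\nabla z,\qquad \|v\|_a^2=a(v,v).$$

Given $f\in H^{-1}(\Omega)$, the solution $u\in H_0^1(\Omega)$ satisfies $a(u,z)=f(z)$ for all $z\in H_0^1(\Omega)$.

Let $\mathcal T_0,\dots,\mathcal T_K$ be conforming, uniformly shape-regular simplicial meshes obtained by uniform refinement. Each element has $2^d$ children of equal volume, and the elements of $\mathcal T_k$ have diameter $\asymp2^{-k}$. Let $V_k\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T_k$. Its dimension is $N_k=O(2^{dk})$, and $N=N_K\asymp2^{dK}$.

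Denote by $\Pi_k$ the $a$-orthogonal projection onto $V_k$, with $V_{-1}=\{0\}$. The Galerkin solutions are $u_k=\Pi_ku$. The task is to approximate $u_K$.

With the nodal basis $\phi_{k,i}$, define $\Psi_k\mathbf x=2^{k(d/2-1)}\sum_ix_i\phi_{k,i}$. Scaling gives

$$\|\Psi_k\mathbf x\|\asymp2^{-k}|\mathbf x|,\qquad\|\nabla\Psi_k\mathbf x\|\le C|\mathbf x|.\tag{1}$$

Define the prolongations $\mathbf P_k$, couplings $\mathbf G_{kj}$, stiffness matrices $\mathbf A_k$ and loads $\mathbf b_k$ by

$$\Psi_k\mathbf P_k=\Psi_{k-1},\quad \mathbf y^T\mathbf G_{kj}\mathbf x=a(\Psi_j\mathbf x,\Psi_k\mathbf y),\quad \mathbf A_k=\mathbf G_{kk},\quad \mathbf y^T\mathbf b_k=f(\Psi_k\mathbf y).$$

Both $\mathbf P_k$ and $\mathbf A_k$ have $O(1)$ nonzeros per row and column. Moreover,

$$\mathbf A_{k-1}=\mathbf P_k^T\mathbf A_k\mathbf P_k,\qquad\mathbf b_{k-1}=\mathbf P_k^T\mathbf b_k.\tag{2}$$

We quote the stability of the multilevel splitting (Bornemann and Yserentant, 1993; Oswald, 1994). It involves $\boldsymbol\Lambda$ only through $\lambda_-$.

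**Lemma 2.1.** There is $\mu>0$, independent of $n$, such that every $v\in V_n$ can be written as $v=\sum_{k\le n}\Psi_k\mathbf z_k$ with $\mu\sum_k|\mathbf z_k|^2\le\|v\|_a^2$.

### 2.2. Multilevel gradient and its lockings

Represent an approximation as $v=\sum_k\Psi_k\mathbf w_k$. The gradient of the energy $\frac12a(v,v)-f(v)$ with respect to $\mathbf w_k$ is

$$\mathbf p_k=\sum_{j=0}^K\mathbf G_{kj}\mathbf w_j-\mathbf b_k.\tag{3}$$

Gradient descent in these variables is the additive method of Bramble et al. (1990). The terms with $j\le k$ require a sweep from coarse to fine, and those with $j>k$ require a sweep from fine to coarse. The update waits for both. These dependencies play the roles of the forward, backward and update lockings of backpropagation. They give each iteration a depth of order $K$.

### 2.3. Cost model

An algorithm is a circuit of exact additions, subtractions and multiplications, each with two operands. Its work is the number of gates, counting inputs and outputs. Its depth is the length of its longest path.

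The inputs are $\mathbf b_K$ and the entries of $\mathbf A_K$ in its sparsity pattern. Built-in constants may depend on the mesh, the target accuracy and the bounds defining the coefficient class. They may not depend on $\boldsymbol\Lambda$ or $f$, so all set-up involving the coefficient is charged.

## 3. Decoupled solvers

### 3.1. Fully decoupled multilevel iteration

Grid $k$ becomes module $k$. It holds a weight $\mathbf w_k$, a forward message $\mathbf h_k$ and a backward message $\mathbf r_k$, all zero for $t\le0$. In iteration $t\ge0$, the modules $k\le\kappa(t)$ are *active*, where the schedule $\kappa$ is given in Section 3.2. They compute simultaneously

$$\mathbf h_k(t)=\mathbf w_k(t)+\mathbf P_k\mathbf h_{k-1}(t-1),\tag{4a}$$

$$\mathbf g_k(t)=\mathbf A_k\mathbf h_k(t)+\mathbf P_{k+1}^T\mathbf r_{k+1}(t)-\mathbf b_k,\tag{4b}$$

$$\mathbf w_k(t+1)=\mathbf w_k(t)-\eta\,\mathbf g_k(t),\tag{4c}$$

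$$\mathbf r_k(t+1)=\mathbf A_k\mathbf w_k(t+1)+\mathbf P_{k+1}^T\mathbf r_{k+1}(t).\tag{4d}$$

Terms with index $-1$ or $K+1$ are omitted. An inactive module keeps $\mathbf w_k$ and $\mathbf r_k$ and does no work. We set $\mathbf g_k(t)=\mathbf 0$ if module $k$ is inactive or $t<0$.

Without the time lags, (4a) and (4d) are the usual sweeps for evaluating (3); compare Bauer et al. (2025, eq. (19)). With the lags, a module reads only what its neighbors produced in earlier iterations. One iteration therefore has depth $O(1)$.

### 3.2. Activation schedules

We consider two schedules.

- **Strategy I.** Every module is active for $0\le t<T$.
- **Strategy II.** For an integer $m\ge1$, module $k$ is active for $mk\le t<m(2K+1-k)$, and $T=m(2K+1)$.

Strategy II starts the grids from coarse to fine and retires them from fine to coarse. In both cases the output is $v(T)$, where $v(t)=\sum_k\Psi_k\mathbf w_k(t)$. Algorithm 1 in Appendix F summarizes the method.

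**Lemma 3.1.** Under either strategy, an active module computes

$$\mathbf g_k(t)=\sum_{j=0}^K\mathbf G_{kj}\mathbf w_j(t-\tau_{kj})-\mathbf b_k,$$

where $\tau_{kj}=k-j$ for $j\le k$ and $\tau_{kj}=j-k-1$ for $j>k$.

*Proof.* Given in Appendix A. ∎

### 3.3. Decoupled elimination

If $\boldsymbol\Lambda$ oscillates at every scale, distant grids can be strongly coupled. In that case we decouple a multilevel elimination instead. The elimination is a finite element form of the block-averaging recursion for Green's functions (Bałaban, 1983), and is closely related to the gamblet transform (Owhadi, 2017).

For $0\le k\le K$ and $\omega\in\mathcal T_k$, let

$$(\mathbf Q_k\mathbf x)_\omega=2^k|\omega|^{-1/2}\int_\omega\Psi_K\mathbf x .$$

For $k\ge1$, let $\mathbf R_k$ sum over the children of each element with weight $2^{-d/2}$. Then $\mathbf R_k\mathbf R_k^T=\mathbf I$ and $\mathbf Q_{k-1}=\frac12\mathbf R_k\mathbf Q_k$. With $\mathbf R_0=\mathbf 0$ and $\mathbf Q_{-1}=\mathbf 0$, define

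$$\mathbf D_k=\big(\mathbf I-\tfrac14\mathbf R_k^T\mathbf R_k\big)^{1/2},\qquad\mathbf B_k=\mathbf D_k\mathbf Q_k,$$

$$\mathbf M_k=\mathbf A_K+\mathbf Q_k^T\mathbf Q_k,\qquad\mathbf S_k=\mathbf I-\mathbf B_k\mathbf M_k^{-1}\mathbf B_k^T.$$

The matrix $\mathbf D_k$ couples only siblings, and its eigenvalues lie in $[\sqrt3/2,1]$. For $1\le k\le K$, put

$$\mathbf J_k=\tfrac12\mathbf D_{k-1}\mathbf R_k\mathbf D_k^{-1},\qquad\mathbf F_k=\mathbf I+\mathbf J_k\mathbf J_k^T.$$

Add a top module with $\mathbf S_{K+1}=\mathbf M_K$, $\mathbf J_{K+1}=\mathbf B_K$ and $\mathbf F_{K+1}=\mathbf I$.

Each index $i$ of $\mathbf S_k$ has a position $\xi_i$, which is a barycenter for $k\le K$ and a mesh node for $k=K+1$. Put $\mathrm{dist}_k(i,j)=2^k|\xi_i-\xi_j|$. The matrix $\mathbf J_k$ depends only on the mesh. Its entries are bounded, and it links only positions that are $O(2^{-k})$ apart.

**Lemma 3.2.** There are constants $\mu_1,L_1,\alpha>0$ such that every $\mathbf S_k$ has its spectrum in $[\mu_1,L_1]$ and satisfies $|(\mathbf S_k)_{ij}|\le L_1e^{-\alpha\,\mathrm{dist}_k(i,j)}$. Furthermore,

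$$\mathbf S_{k-1}=\mathbf F_k-\mathbf J_k\mathbf S_k^{-1}\mathbf J_k^T\qquad(1\le k\le K+1).\tag{5}$$

Start from $\mathbf c_{K+1}=\mathbf b_K$, and solve first downward and then upward in $k$:

$$\mathbf S_k\mathbf y_k=\mathbf c_k,\quad\mathbf c_{k-1}=\mathbf J_k\mathbf y_k;\qquad\mathbf x_0=\mathbf y_0,\quad\mathbf S_k\mathbf x_k=\mathbf c_k+\mathbf J_k^T\mathbf x_{k-1}.\tag{6}$$

Then $\mathbf x_{K+1}=\mathbf A_K^{-1}\mathbf b_K$.

*Proof.* Given in Appendix D. ∎

Each stage of (5) and (6) is locked by the previous one. We unlock it by iterating on data that are still converging. For a matrix $\mathbf X$ on level $k$, let $\mathbf X^{(\ell)}$ keep the entries with $\ell\le\mathrm{dist}_k(i,j)<\ell+1$. Given running estimates $\mathbf S(t)$ and $\mathbf c(t)$ for a system $\mathbf S\mathbf z=\mathbf c$, we use

$$\mathbf z(t+1)=\mathbf z(t)-\eta_1\Big(\sum_{\ell=0}^t\mathbf S(t-\ell)^{(\ell)}\,\mathbf z(t-\ell)-\mathbf c(t)\Big),\qquad\mathbf z(0)=\mathbf 0.\tag{7}$$

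Here $t$ is counted from the start of the stage. Information from distance $\ell$ is $\ell$ iterations old, which leaves time to add up the long rows.

For a constant integer $m_1$, let $t_k=m_1(K+1-k)$. The decoupled elimination has two parts.

1. From time $t_k$ on, each module $k\ge1$ applies (7) to every column of $\mathbf S_k\mathbf Z_k=\mathbf I$. It passes on $\mathbf S_{k-1}(t)=\mathbf F_k-\mathbf J_k\mathbf Z_k(t)\mathbf J_k^T$. The top matrix $\mathbf S_{K+1}$ is known exactly.
2. From time $t_0$ on, (7) is also applied to all $2K+3$ systems in (6) at once. Their right-hand sides are formed from the current iterates.

Computing a factorization by simultaneous fixed-point updates is in the spirit of Chow and Patel (2015).

## 4. Convergence analysis

Sections 4.1 and 4.2 use the following condition, in which $\boldsymbol\Lambda_l$ is the elementwise mean of $\boldsymbol\Lambda$ on $\mathcal T_l$.

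**Assumption 4.1.** There are $c_0>0$ and $\gamma\in(0,\frac12]$ such that, for all $0\le j\le l\le K$ and $\omega\in\mathcal T_j$,

$$\frac1{|\omega|}\int_\omega|\boldsymbol\Lambda-\boldsymbol\Lambda_l|^2\le c_0^2\,4^{-\gamma(l-j)}.$$

This holds whenever $\boldsymbol\Lambda$ is $\gamma$-Hölder on pieces separated by finitely many Lipschitz hypersurfaces. Indeed, the integrand is $O(4^{-\gamma l})$ on the uncut elements of $\mathcal T_l$, and the cut elements fill a fraction $O(2^{-(l-j)})$ of $\omega$.

The next lemma is a version of the classical strengthened Cauchy–Schwarz inequality (see Xu, 1992).

**Lemma 4.2.** Under Assumption 4.1, there is a constant $\beta$ such that $|\mathbf G_{kj}|\le\beta q^{|j-k|}$, where $q=2^{-\gamma/2}$.

*Proof.* Given in Appendix A. ∎

We fix the parameters

$$L=\frac{2\beta}{1-q},\qquad\eta=\frac{1-q}{2L},\qquad\rho^2=\max\Big\{1-\eta\mu,\frac{1+q}2\Big\}<1.$$

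None of them depends on $K$. Let $e(t)=v(t)-u_K$, let $\mathbf g(t)$ stack the vectors $\mathbf g_k(t)$, and define

$$H(t)=\sum_{\ell\ge1}q^{\ell-1}|\mathbf g(t-\ell)|^2,\qquad U_n(t)=\Big(\|\Pi_ne(t)\|_a^2+\frac\eta2H(t)\Big)^{1/2}.$$

**Lemma 4.3.** Under Assumption 4.1 and either strategy, $U_n(t+1)\le\rho\,U_n(t)$ for $n=\kappa(t)$.

*Proof.* Given in Appendix B. ∎

### 4.1. Prescribed accuracy

**Theorem 4.4.** Let Assumption 4.1 hold and let $0<\varepsilon\le\frac12$. Strategy I with $T=\lceil\log\varepsilon/\log\rho\rceil$ gives

$$\|v(T)-u_K\|_a\le\varepsilon\|u_K\|_a$$

with work $O(N\log(1/\varepsilon))$ and depth $O(\log N+\log(1/\varepsilon))$.

*Proof.* Given in Appendix C. ∎

The hierarchy is crossed sequentially only twice, once to form the coarse problems and once to assemble the output. Each further digit costs constant depth.

### 4.2. Discretization accuracy

The main result uses Strategy II to remove the logarithm from the work.

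**Theorem 4.5.** Let Assumption 4.1 hold, fix $\theta\in(0,\frac14]$, and put $m=\lceil\log\theta/\log\rho\rceil$. Strategy II has work $O(mN)$ and depth $O(m\log N)$. For every load $f$, the following statements hold.

1. The output satisfies
$$\|v(T)-u_K\|_a\le2\Delta,\qquad\text{where }\ \Delta=\sum_{n=0}^K\theta^{K+1-n}\|u_n-u_{n-1}\|_a.$$
2. Suppose $\|u-u_k\|_a\le M2^{-sk}$ for $-1\le k\le K$, with $s\in(0,1]$. Then
$$\|v(T)-u_K\|_a\le8\theta M2^{-sK}.$$
3. Suppose also that $\|z\|\le c_12^{-\sigma k}\|z\|_a$ for $-1\le k\le K$ and all $z\in H^1_0(\Omega)$ with $\Pi_kz=0$, with $\sigma\in(0,1]$. Then
$$\|v(T)-u_K\|\le16c_1\theta M2^{-(s+\sigma)K}.$$

*Proof.* Given in Appendix C. ∎

The hypotheses of parts 2 and 3 are the usual a priori and duality estimates. They hold with $s=\sigma=1$ when $\Omega$ is convex, $\boldsymbol\Lambda$ is Lipschitz and $f\in L^2$. The algorithm does not need to know $M$, $s$ or $\sigma$.

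The algebraic error can thus be made any fixed fraction of the discretization bound with $O(N)$ work and $O(\log N)$ depth. By Brent's (1974) scheduling principle, $N/\log N$ processors suffice for time $O(\log N)$.

### 4.3. Measurable coefficients

**Theorem 4.6.** Let $\boldsymbol\Lambda$ be any coefficient allowed in Section 2.1, and let $0<\varepsilon\le\frac12$. For suitable constants $\eta_1$ and $m_1$, the decoupled elimination returns $v\in V_K$ with $\|v-u_K\|_a\le\varepsilon\|u_K\|_a$. Its depth is $O(\log(N/\varepsilon))$ and its work is $O(N\log^{2d+1}(N/\varepsilon))$.

*Proof.* Given in Appendix D. ∎

## 5. Comparison with known bounds

The results are asymptotic. We have not optimized the constants or run numerical experiments. The table lists the cost of reaching an error that is polynomially small in $N$, taken to be the discretization error in the two rows with linear work.

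| Method | Coefficients | Work | Depth |
|---|---|---|---|
| Fast Fourier transform | constant, on a box | $N\log N$ | $\log N$ |
| Additive multigrid | measurable | $N\log N$ | $\log^2N$ |
| Full multigrid | piecewise Hölder | $N$ | $\log^2N$ |
| Theorem 4.4 | piecewise Hölder | $N\log N$ | $\log N$ |
| **Theorem 4.5** | piecewise Hölder | $N$ | $\log N$ |
| Theorem 4.6 | measurable | $N\log^{2d+1}N$ | $\log N$ |

Linear work is needed to write the output. For completeness, we state the depth bound in our model. Its proof is a dependence argument of the kind used by Worley (1991).

**Proposition 5.1.** Let $\boldsymbol\Lambda=\mathbf I$, and fix $M>0$ and $s\in(0,1]$. Suppose a circuit returns the coefficients of $v\in V_K$ with $\|v-u\|\le M2^{-sK}$ for every load $0\le f\le1$. Then its depth is at least $sK/2-O(1)$ as $K\to\infty$.

*Proof.* Given in Appendix E. ∎

## 6. Conclusion

The extra logarithm in the depth of full multigrid comes from waiting for fresh information. Stale gradients remove it, because old information reaches a grid only through weak couplings. For piecewise Hölder coefficients, discretization accuracy is therefore attainable with optimal work and optimal depth at the same time. For measurable coefficients we obtain logarithmic depth with a polylogarithmic overhead in work. Whether that overhead can be avoided remains open.

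## References

- Bałaban, T. Regularity and decay of lattice Green's functions. *Comm. Math. Phys.* 89, 1983.
- Bauer, D., Kohl, N., McCormick, S. F., and Tamstorf, R. Multigrid with linear storage complexity. arXiv:2511.19036, 2025.
- Bertsekas, D. P. and Tsitsiklis, J. N. *Parallel and Distributed Computation: Numerical Methods.* Prentice Hall, 1989.
- Bornemann, F. and Yserentant, H. A basic norm equivalence for the theory of multilevel methods. *Numer. Math.* 64, 1993.
- Bramble, J. H., Pasciak, J. E., and Xu, J. Parallel multilevel preconditioners. *Math. Comp.* 55, 1990.
- Brandt, A. Multi-level adaptive solutions to boundary-value problems. *Math. Comp.* 31, 1977.
- Brent, R. P. The parallel evaluation of general arithmetic expressions. *J. ACM* 21, 1974.
- Chow, E. and Patel, A. Fine-grained parallel incomplete LU factorization. *SIAM J. Sci. Comput.* 37, 2015.
- Demmel, J. W. *Applied Numerical Linear Algebra.* SIAM, 1997.
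- Gannon, D. and Van Rosendale, J. On the structure of parallelism in a highly concurrent PDE solver. *J. Parallel Distrib. Comput.* 3, 1986.
- Griebel, M. Multilevel algorithms considered as iterative methods on semidefinite systems. *SIAM J. Sci. Comput.* 15, 1994.
- Målqvist, A. and Peterseim, D. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.
- Matheson, L. R. and Tarjan, R. E. A critical analysis of multigrid methods on massively parallel computers. Princeton report TR-448-94, 1994.
- Murray, C. D. and Weinzierl, T. Stabilised asynchronous fast adaptive composite multigrid using additive damping. arXiv:1903.10367, 2019.
- Oswald, P. *Multilevel Finite Element Approximation.* Teubner, 1994.
- Owhadi, H. Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games. *SIAM Rev.* 59, 2017.
- Pan, V. and Reif, J. On the bit-complexity of discrete solutions of PDEs: compact multigrid. *ICALP*, 1990.
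- Pham, V. H. and Ahn, H.-S. Distributed deep learning using stochastic gradient staleness. arXiv:2509.05679, 2025.
- Schäfer, F., Sullivan, T. J., and Owhadi, H. Compression, inversion, and approximate PCA of dense kernel matrices at near-linear computational complexity. *Multiscale Model. Simul.* 19, 2021.
- Trottenberg, U., Oosterlee, C. W., and Schüller, A. *Multigrid.* Academic Press, 2001.
- Wolfson-Pou, J. and Chow, E. Asynchronous multigrid methods. *IPDPS*, 2019.
- Worley, P. H. Limits on parallelism in the numerical solution of linear partial differential equations. *SIAM J. Sci. Stat. Comput.* 12, 1991.
- Xu, J. Iterative methods by space decomposition and subspace correction. *SIAM Rev.* 34, 1992.
- Zhuang, H., Wang, Y., Liu, Q., and Lin, Z. Fully decoupled neural network learning using delayed gradients. *IEEE Trans. Neural Netw. Learn. Syst.* 33, 2022.

## Appendix A. Proofs of Lemmas 3.1 and 4.2

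**Lemma 3.1.** If module $k\ge1$ is active at time $t\ge1$, then module $k-1$ is active at time $t-1$. Induction on (4a) therefore gives, for active modules,

$$\Psi_k\mathbf h_k(t)=\sum_{j\le k}\Psi_j\mathbf w_j(t-k+j).$$

Hence $\mathbf A_k\mathbf h_k(t)=\sum_{j\le k}\mathbf G_{kj}\mathbf w_j(t-k+j)$.

Equation (4d) also holds when module $k$ is inactive. Before the module starts, both sides vanish. Let $t'$ be its last active iteration. If $t'<T-1$, then module $k+1$, if present, is inactive from iteration $t'$ on. So for $t>t'$ both sides keep their values from $t=t'$.

Iterating (4d) and using $\mathbf P_{k+1}^T\mathbf G_{k+1,j}=\mathbf G_{kj}$, we obtain

$$\mathbf r_k(t)=\sum_{j\ge k}\mathbf G_{kj}\mathbf w_j(t-j+k).$$

Substituting both formulas into (4b) proves the lemma. ∎

**Lemma 4.2.** By symmetry, take $j\le k$. Let $v=\Psi_j\mathbf x$, $z=\Psi_k\mathbf y$ and $l=\lfloor(j+k)/2\rfloor$. Split

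$$a(v,z)=\int_\Omega(\boldsymbol\Lambda-\boldsymbol\Lambda_l)\nabla v\cdot\nabla z+\int_\Omega F\cdot\nabla z,\qquad F=\boldsymbol\Lambda_l\nabla v.$$

The gradient $\nabla v$ is constant on each element of $\mathcal T_j$. Assumption 4.1 and (1) therefore bound the first integral by $C2^{-\gamma(l-j)}|\mathbf x||\mathbf y|$.

The field $F$ is constant on each $\omega\in\mathcal T_l$, so $\|F\|_{\partial\omega}\le C2^{l/2}\|F\|_\omega$. The boundary of $\omega$ consists of faces of elements of $\mathcal T_k$ contained in $\omega$, so $\|z\|_{\partial\omega}\le C2^{k/2}\|z\|_\omega$. The divergence theorem and (1) give

$$\Big|\int_\Omega F\cdot\nabla z\Big|\le\sum_{\omega\in\mathcal T_l}\|F\|_{\partial\omega}\|z\|_{\partial\omega}\le C2^{(l+k)/2}\|F\|\|z\|\le C2^{-(k-l)/2}|\mathbf x||\mathbf y|.$$

Since $\gamma\le\frac12$, both bounds are at most $C2^{-\gamma(k-j)/2}|\mathbf x||\mathbf y|$. ∎

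## Appendix B. Proof of Lemma 4.3

As in Pham and Ahn (2025), and earlier in Bertsekas and Tsitsiklis (1989), we express the staleness error through past updates. Each past update is then weighted by the couplings that can carry it.

Let $n=\kappa(t)$ and $\mathbf g=\mathbf g(t)$. Let $\mathbf p$ have the blocks (3) at time $t$ for $k\le n$, and zero blocks for $k>n$. For $k\le n$, Lemma 3.1 and (4c) give

$$\mathbf g_k-\mathbf p_k=\sum_j\mathbf G_{kj}\big(\mathbf w_j(t-\tau_{kj})-\mathbf w_j(t)\big)=\eta\sum_{\ell\ge1}\ \sum_{j:\,\tau_{kj}\ge\ell}\mathbf G_{kj}\mathbf g_j(t-\ell).$$

The condition $\tau_{kj}\ge\ell$ implies $|j-k|\ge\ell$. By Lemma 4.2 and the Schur test, the matrix acting on $\mathbf g(t-\ell)$ has norm at most $2\beta q^\ell/(1-q)=Lq^\ell$. The Cauchy–Schwarz inequality now yields

$$|\mathbf g-\mathbf p|^2\le\eta^2L^2\Big(\sum_{\ell\ge1}q^\ell|\mathbf g(t-\ell)|\Big)^2\le\frac{\eta^2L^2}{1-q}H(t)=\frac{1-q}4H(t).\tag{8}$$

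For $k\le n$ and any $\mathbf z$, we have $\mathbf z^T\mathbf p_k=a(\Pi_ne(t),\Psi_k\mathbf z)$. Decomposing $\Pi_ne(t)$ as in Lemma 2.1 gives

$$\|\Pi_ne(t)\|_a^2=\sum_{k\le n}\mathbf z_k^T\mathbf p_k\le\mu^{-1/2}\|\Pi_ne(t)\|_a\,|\mathbf p|.$$

Thus $|\mathbf p|^2\ge\mu\|\Pi_ne(t)\|_a^2$.

The update direction $\sum_k\Psi_k\mathbf g_k$ lies in $V_n$. By the Schur test, its squared energy norm is at most $L|\mathbf g|^2$. Using $\eta L\le\frac12$ and (8), we get

$$\begin{aligned}\|\Pi_ne(t+1)\|_a^2&\le\|\Pi_ne(t)\|_a^2-2\eta\,\mathbf p^T\mathbf g+\eta^2L|\mathbf g|^2\\&=\|\Pi_ne(t)\|_a^2-\eta|\mathbf p|^2-\eta(1-\eta L)|\mathbf g|^2+\eta|\mathbf g-\mathbf p|^2\\&\le(1-\eta\mu)\|\Pi_ne(t)\|_a^2-\frac\eta2|\mathbf g|^2+\frac{\eta(1-q)}4H(t).\end{aligned}$$

Finally, add $\frac\eta2H(t+1)=\frac\eta2|\mathbf g|^2+\frac\eta2qH(t)$. This gives

$$U_n(t+1)^2\le(1-\eta\mu)\|\Pi_ne(t)\|_a^2+\frac{1+q}2\cdot\frac\eta2H(t)\le\rho^2U_n(t)^2.\qquad∎$$

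## Appendix C. Proofs of Theorems 4.4 and 4.5

The set-up (2) and the assembly of $v(T)$ are single sweeps of sparse products. Each has work $O(\sum_kN_k)=O(N)$ and depth $O(K)$. One iteration has depth $O(1)$ and costs $O(N_k)$ for each active module $k$.

**Theorem 4.4.** Here $\kappa(t)=K$ and $U_K(0)=\|u_K\|_a$. Lemma 4.3 gives $\|e(T)\|_a\le\rho^T\|u_K\|_a$. The work is $O(NT)$ and the depth is $O(K+T)$. ∎

**Theorem 4.5.** The depth is $O(K+T)=O(m\log N)$. Module $k$ is active $m(2(K-k)+1)$ times, so the work is at most

$$CmN\sum_{k=0}^K\big(2(K-k)+1\big)2^{-d(K-k)}=O(mN).$$

*Starting phase.* For $mn\le t<m(n+1)$ with $0\le n\le K$, we have $\kappa(t)=n$. Since $v(mn)\in V_{n-1}$,

$$\Pi_ne(mn)=\Pi_{n-1}e(mn)-(u_n-u_{n-1}).$$

Lemma 4.3 and $\rho^m\le\theta$ imply

$$U_n(m(n+1))\le\theta\big(U_{n-1}(mn)+\|u_n-u_{n-1}\|_a\big).$$

Starting from $U_{-1}(0)=0$, we obtain $U_K(m(K+1))\le\Delta$.

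*Retiring phase.* Put $T_n=m(2K+1-n)$, so that $T_K=m(K+1)$ and $T_0=T$. For $n<K$ and $T_{n+1}\le t<T_n$, we have $\kappa(t)=n$. Since $U_n\le U_{n+1}$, Lemma 4.3 gives $U_n(T_n)\le\theta\,U_{n+1}(T_{n+1})$. Hence $U_n(T_n)\le\theta^{K-n}\Delta$.

All updates from time $T_n$ on lie in $V_{n-1}$. Therefore $z_n=(\Pi_n-\Pi_{n-1})e(T)$ equals $(\Pi_n-\Pi_{n-1})e(T_n)$. We conclude that

$$e(T)=\sum_{n=0}^Kz_n,\qquad\|z_n\|_a\le\theta^{K-n}\Delta,\qquad\Pi_{n-1}z_n=0.$$

Summing over $n$ proves part 1.

For part 2, use $\|u_n-u_{n-1}\|_a\le\|u-u_{n-1}\|_a\le M2^{-s(n-1)}$. This gives

$$\Delta\le M2^{-sK}\sum_{i\ge1}(2\theta)^i\le4\theta M2^{-sK}.$$

For part 3, apply the duality estimate to each $z_n$:

$$\|e(T)\|\le c_1\sum_{n=0}^K2^{-\sigma(n-1)}\theta^{K-n}\Delta\le2c_12^{-\sigma K}\Delta\sum_{i\ge0}(2\theta)^i\le4c_12^{-\sigma K}\Delta.$$

The bound on $\Delta$ completes the proof. ∎

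## Appendix D. Proofs of Lemma 3.2 and Theorem 4.6

### D.1. Proof of Lemma 3.2

The definitions give $\mathbf M_{-1}=\mathbf A_K$ and $\mathbf M_{k-1}=\mathbf M_k-\mathbf B_k^T\mathbf B_k$. For $1\le k\le K$ they also give $\mathbf B_{k-1}=\mathbf J_k\mathbf B_k$.

*Spectrum.* For $\omega\in\mathcal T_k$, define

$$a_\omega(z,v)=\int_\omega\boldsymbol\Lambda\nabla z\cdot\nabla v+\frac{4^k}{|\omega|}\int_\omega z\int_\omega v .$$

The sum of these forms has the matrix $\mathbf M_k$. The Poincaré inequality on $\omega$ gives

$$a_\omega(v,v)\asymp\|\nabla v\|_\omega^2+4^k\|v\|_\omega^2.\tag{9}$$

Thus $4^k\|\Psi_K\mathbf x\|^2\le C\,\mathbf x^T\mathbf M_k\mathbf x$. By the Friedrichs inequality, this also holds for $k=-1$. Consequently, for $0\le k\le K$,

$$|\mathbf B_k\mathbf x|^2\le4^k\|\Psi_K\mathbf x\|^2\le C\,\mathbf x^T\mathbf M_{k-1}\mathbf x=C\big(\mathbf x^T\mathbf M_k\mathbf x-|\mathbf B_k\mathbf x|^2\big).$$

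So $|\mathbf B_k\mathbf M_k^{-1/2}|^2\le C/(1+C)$, and the spectrum of $\mathbf S_k$ lies in $[1/(1+C),1]$.

By (1) and (9), $\mathbf x^T\mathbf S_{K+1}\mathbf x\asymp|\mathbf x|^2$. This matrix couples only neighboring nodes, so it also satisfies the decay bound.

*Decay.* We use the cutoff argument familiar from Målqvist and Peterseim (2014). Fix $k\le K$ and an index $j$. Let $\mathbf z$ be column $j$ of $\mathbf M_k^{-1}\mathbf B_k^T$, let $z=\Psi_K\mathbf z$, and put

$$E(r)=\sum_{\omega\in\mathcal T_k:\ \mathrm{dist}_k(\omega,j)\ge r}a_\omega(z,z).$$

Then $E(r)\le\mathbf z^T\mathbf M_k\mathbf z=(\mathbf I-\mathbf S_k)_{jj}\le1$.

Choose a constant $c_2$ such that the elements of $\mathcal T_k$ and their parents have diameter at most $(c_2-1)2^{-k}$. For $r\ge c_2$, let

$$\zeta(x)=\min\big\{1,\ \max\{0,\ 2^k|x-\xi_j|-r\}\big\}.$$

Let $v=\Psi_K\mathbf v$ be the nodal interpolant of $\zeta z$. On an element of $\mathcal T_K$, the function $\zeta$ varies by $O(2^{k-K})$. Inverse estimates on these elements give, for $\omega\in\mathcal T_k$,

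$$\|v\|_\omega\le C\|z\|_\omega,\qquad\|\nabla v\|_\omega\le C\big(\|\nabla z\|_\omega+2^k\|z\|_\omega\big).$$

By (9) and the Cauchy–Schwarz inequality, $|a_\omega(z,v)|\le Ca_\omega(z,z)$.

The function $v$ vanishes on element $j$ and its siblings. Hence $\sum_\omega a_\omega(z,v)=(\mathbf B_k\mathbf v)_j=0$. Moreover, $v=z$ on elements at distance at least $r+c_2$ from $j$, and $v=0$ on elements at distance less than $r-c_2$. It follows that

$$E(r+c_2)\le C\big(E(r-c_2)-E(r+c_2)\big).$$

So $E$ shrinks by the factor $C/(1+C)$ over each step of length $2c_2$, and therefore decays exponentially. Since $\mathbf D_k$ couples only siblings and has norm at most one,

$$|(\mathbf I-\mathbf S_k)_{ij}|^2=(\mathbf B_k\mathbf z)_i^2\le E\big(\mathrm{dist}_k(i,j)-c_2\big).$$

This proves the decay bound.

*Identities.* For $0\le k\le K$ we have $\mathbf S_k\mathbf B_k=\mathbf B_k\mathbf M_k^{-1}\mathbf M_{k-1}$. With $\mathbf W_k=\mathbf B_k\mathbf M_k^{-1}$, this reads

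$$\mathbf B_k\mathbf M_{k-1}^{-1}=\mathbf S_k^{-1}\mathbf W_k.\tag{10}$$

Hence $\mathbf B_k\mathbf M_{k-1}^{-1}\mathbf B_k^T=\mathbf S_k^{-1}-\mathbf I$, which gives (5) for $k\le K$. For $k=K+1$, (5) is the definition of $\mathbf S_K$.

Put $\mathbf W_{K+1}=\mathbf I$. By (10) and the definitions, $\mathbf W_{k-1}=\mathbf J_k\mathbf S_k^{-1}\mathbf W_k$ for $1\le k\le K+1$. In particular, $\mathbf c_k=\mathbf W_k\mathbf b_K$. Equation (10) also gives

$$\mathbf M_{k-1}^{-1}-\mathbf M_k^{-1}=\mathbf M_k^{-1}\mathbf B_k^T\mathbf B_k\mathbf M_{k-1}^{-1}=\mathbf W_k^T\mathbf S_k^{-1}\mathbf W_k.$$

Telescoping yields $\mathbf A_K^{-1}\mathbf b_K=\sum_{k=0}^{K+1}\mathbf W_k^T\mathbf y_k$. By (6), $\mathbf W_k^T\mathbf x_k=\mathbf W_k^T\mathbf y_k+\mathbf W_{k-1}^T\mathbf x_{k-1}$, so this sum equals $\mathbf x_{K+1}$. ∎

### D.2. One decoupled stage

For each $i$, at most $n_\ell=C(1+\ell)^d$ indices $j$ satisfy $\mathrm{dist}_k(i,j)<\ell+1$. By dominated convergence, there is $\nu\in(0,\alpha/2]$ with

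$$L_1\sum_{\ell\ge0}n_\ell e^{-\alpha\ell}\big(e^{\nu(\ell+1)}-1\big)\le\mu_1/2.\tag{11}$$

Define the constants

$$\Gamma=\sum_{\ell\ge0}(1+\ell)n_\ell e^{-\nu\ell/2},\quad C_1=\frac8{\mu_1},\quad C_2=L_1\Gamma C_1+2,\quad\delta=\frac1{2C_1\Gamma},$$

$$\eta_1=\frac1{L_1\Gamma C_2},\qquad\rho_1=\max\Big\{e^{-\nu/2},\,1-\frac{\eta_1}{C_1}\Big\}<1.$$

**Lemma D.1.** Let $\mathbf S=\mathbf S_k$. Let $\varphi$ satisfy $|\varphi_i-\varphi_j|\le\nu\,\mathrm{dist}_k(i,j)$, and put $|\mathbf z|_\varphi=|(e^{\varphi_i}z_i)_i|$. Suppose that for some $B>0$ and all $t\ge0$,

$$|(\mathbf S(t)-\mathbf S)_{ij}|\le\delta\rho_1^te^{-2\nu\,\mathrm{dist}_k(i,j)},\qquad|\mathbf c|_\varphi\le B,\qquad|\mathbf c(t)-\mathbf c|_\varphi\le B\rho_1^t.$$

Then $|\mathbf S^{-1}\mathbf c|_\varphi\le C_1B$, and the iterates (7) satisfy $|\mathbf z(t)-\mathbf S^{-1}\mathbf c|_\varphi\le C_1B\rho_1^t$.

*Proof.* By linearity, take $B=1$. By (11) and the Schur test, conjugation with $\mathrm{diag}(e^{\varphi_i})$ changes $\mathbf S$ by at most $\mu_1/2$ in norm. Since $\eta_1\le1/L_1$, the induced norms satisfy

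$$|\mathbf I-\eta_1\mathbf S|_\varphi\le1-\eta_1\mu_1/2,\qquad|\mathbf S^{-1}|_\varphi\le2/\mu_1.$$

The Schur test also gives

$$|\mathbf S^{(\ell)}|_\varphi\le L_1n_\ell e^{-\nu\ell},\qquad|(\mathbf S(t)-\mathbf S)^{(\ell)}|_\varphi\le\delta\rho_1^tn_\ell e^{-\nu\ell}.$$

The choice of $\rho_1$ ensures that $\sum_\ell(1+\ell)n_\ell e^{-\nu\ell}\rho_1^{-\ell}\le\Gamma$.

Set $\mathbf z(t)=\mathbf 0$ for $t<0$, and let $\mathbf e(t)=\mathbf z(t)-\mathbf S^{-1}\mathbf c$. The bound $|\mathbf e(t)|_\varphi\le C_1\rho_1^t$ holds for $t\le0$. Assume it holds up to some time $t\ge0$. Then $|\mathbf z(t')|_\varphi\le2C_1$ for all $t'\le t$.

For $0\le t'\le t$, the bracket in (7) equals $\sum_{\ell\ge0}\mathbf S^{(\ell)}\mathbf e(t'-\ell)+\boldsymbol\pi(t')$, where

$$\boldsymbol\pi(t')=\sum_{\ell=0}^{t'}(\mathbf S(t'-\ell)-\mathbf S)^{(\ell)}\mathbf z(t'-\ell)-(\mathbf c(t')-\mathbf c).$$

We have $|\boldsymbol\pi(t')|_\varphi\le(2C_1\delta\Gamma+1)\rho_1^{t'}=2\rho_1^{t'}$. The bracket therefore has norm at most $C_2\rho_1^{t'}$. Summing the last $\ell$ updates gives

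$$|\mathbf e(t-\ell)-\mathbf e(t)|_\varphi\le\eta_1\ell C_2\rho_1^{t-\ell}.$$

Now write

$$\mathbf e(t+1)=(\mathbf I-\eta_1\mathbf S)\mathbf e(t)-\eta_1\sum_{\ell\ge1}\mathbf S^{(\ell)}\big(\mathbf e(t-\ell)-\mathbf e(t)\big)-\eta_1\boldsymbol\pi(t).$$

Taking norms, we obtain

$$|\mathbf e(t+1)|_\varphi\le\big(C_1-4\eta_1+\eta_1^2L_1\Gamma C_2+2\eta_1\big)\rho_1^t=(C_1-\eta_1)\rho_1^t\le C_1\rho_1^{t+1}.\qquad∎$$

### D.3. Proof of Theorem 4.6

*Matrices.* We show by downward induction on $k$ that

$$|(\mathbf S_k(t)-\mathbf S_k)_{ij}|\le\delta\rho_1^{t-t_k}e^{-2\nu\,\mathrm{dist}_k(i,j)}\qquad(t\ge t_k).\tag{12}$$

For $k=K+1$ the left side is zero. Given (12) on level $k\ge1$, apply Lemma D.1 to column $j$ with $\varphi_i=\nu\,\mathrm{dist}_k(i,j)$ and $B=1$. This gives

$$|(\mathbf Z_k(t)-\mathbf S_k^{-1})_{ij}|\le C_1\rho_1^{t-t_k}e^{-\nu\,\mathrm{dist}_k(i,j)}.$$

The spatial decay rate has been halved, but coarsening restores it. By (5), entry $(i,j)$ of $\mathbf S_{k-1}(t)-\mathbf S_{k-1}$ is a bounded combination of $O(1)$ such errors. Their indices satisfy $\mathrm{dist}_k(i',j')\ge2\,\mathrm{dist}_{k-1}(i,j)-C$. The entry is therefore bounded in absolute value by

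$$C\rho_1^{m_1}\rho_1^{t-t_{k-1}}e^{-2\nu\,\mathrm{dist}_{k-1}(i,j)},$$

with $C$ independent of $k$ and $m_1$. Choosing $m_1$ with $C\rho_1^{m_1}\le\delta$ completes the induction.

*Vectors.* Since $t_0\ge t_k$, (12) supplies the matrix hypothesis of Lemma D.1 for every stage started at $t_0$. Order the systems in (6) as $\mathbf y_{K+1},\dots,\mathbf y_0,\mathbf x_1,\dots,\mathbf x_{K+1}$. Each right-hand side is a bounded linear expression in $\mathbf b_K$ and at most two earlier unknowns.

Apply Lemma D.1 with $\varphi=0$ to these systems in turn. By induction, the $n$-th unknown has norm at most $C^n|\mathbf b_K|$, and its iterate has error at most $C^n\rho_1^{t-t_0}|\mathbf b_K|$.

By (1), $|\mathbf A_K|\le C$, so $|\mathbf b_K|\le C\|u_K\|_a$. The output $v=\Psi_K\mathbf x_{K+1}(T)$ thus satisfies

$$\|v-u_K\|_a\le C^{2K+5}\rho_1^{T-t_0}\|u_K\|_a.$$

Hence $T=O(K+\log(1/\varepsilon))$ iterations suffice.

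*Work.* In (7), the term $\ell$ moves information a distance less than $\ell+1$ in $\ell+1$ iterations. So column $j$ of $\mathbf Z_k(t)$ is supported within distance $T$ of $j$, and no truncation is needed. Each column has $O(T^d)$ entries, and each entry update has $O(T^d)$ terms. There are $O(N)$ columns over all levels. Forming the matrices $\mathbf S_k(t)$ and updating the vectors costs less. The total work is $O(NT^{2d+1})$.

*Depth.* The matrix $\mathbf S_{K+1}$ is formed from the inputs in depth $O(1)$. We claim that, for a large constant $D$, all iterates with time index $t$ are available at depth $Dt$. Suppose this holds up to time $t$.

Each entry of $\mathbf S(t-\ell)$ or $\mathbf c(t)$ needs $O(1)$ operations beyond iterates with the same time index. An entry of the term $\ell$ in (7) is a sum of at most $n_\ell$ products. A binary tree therefore delivers it by depth $D(t-\ell)+C(1+\ell)$, with $C$ independent of $D$.

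Add the terms in order of decreasing $\ell$, so that the term $\ell$ passes through at most $\ell+1$ further additions. The update is complete by depth

$$\max_{\ell\ge0}\big\{D(t-\ell)+(C+1)(1+\ell)\big\}+C.$$

This is at most $D(t+1)$ when $D\ge2C+1$. The total depth is $O(T)=O(\log(N/\varepsilon))$. ∎

## Appendix E. Proof of Proposition 5.1

Fix a closed cube $Y\subset\Omega$. The Dirichlet Green's function is bounded below by a positive constant on $Y\times Y$. Split $Y$ into $n\asymp2^{sK/2}$ equal subcubes. Let $f_i$ be the indicator of the cube concentric with the $i$-th subcube and with half its side length.

For large $K$, the load vectors of $f_1,\dots,f_n$ have disjoint supports. The corresponding exact solutions satisfy $u^{(i)}\ge c/n$ on $Y$. Let $v_i$ be the output for $f_i$, and let $v_0$ be the output for $f=0$.

In a circuit of depth $D$, each output coefficient depends on at most $2^D$ inputs. So at each point of $Y$, we have $v_i\ne v_0$ for at most $(d+1)2^D$ indices $i$.

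Suppose $(d+1)2^D\le n/2$. By averaging, some $v_i$ agrees with $v_0$ on at least half of $Y$. On that set $u^{(i)}=(u^{(i)}-v_i)+v_0$, and hence

$$c/n\le\|u^{(i)}-v_i\|+\|v_0\|\le2M2^{-sK}.$$

This is false for large $K$. Therefore $2^D>n/(2d+2)$, which proves the claim. ∎

## Appendix F. Decoupled multilevel algorithm

**Algorithm 1.**

**Input:** $\mathbf A_K$, $\mathbf b_K$, the step size $\eta$, and a schedule from Section 3.2.

1. For $k=K,\dots,1$, form $\mathbf A_{k-1}$ and $\mathbf b_{k-1}$ by (2).
2. Set all weights and messages to zero.
3. For $t=0,\dots,T-1$, every active module $k$ performs the following steps in parallel:
   - read $\mathbf h_{k-1}(t-1)$ if $k>0$, and $\mathbf r_{k+1}(t)$ if $k<K$;
   - compute $\mathbf h_k(t)$ and $\mathbf g_k(t)$ by (4a) and (4b);
   - compute $\mathbf w_k(t+1)$ and $\mathbf r_k(t+1)$ by (4c) and (4d).
4. Set $\mathbf o_0=\mathbf w_0(T)$, and $\mathbf o_k=\mathbf w_k(T)+\mathbf P_k\mathbf o_{k-1}$ for $k=1,\dots,K$.

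**Output:** $\mathbf o_K$, the coefficient vector of $v(T)=\Psi_K\mathbf o_K$.
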